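# Differentially Private Submodular Minimization and Densest Subhypergraph with Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The densest subgraph problem reduces to maximizing a supermodular function, that is, to submodular minimization. Under differential privacy, the exponential mechanism solves this general problem with an error that scales with the size of the solution, but no efficient implementation is known. The efficient algorithms with comparable error need every individual to touch only a few elements.

We remove this restriction. Let $\epsilon\le1$. For any supermodular score of sensitivity 1 on $n$ elements, we give an $\epsilon$-differentially private algorithm that competes with all sets of size at most $k$, with expected error $O(k\log(en/k)/\epsilon)$. This is optimal for $k\le n/9$. Given a value oracle, the running time is polynomial in $n$, $1/\epsilon$ and the magnitude of the score. The same method finds a densest subhypergraph with no multiplicative loss and the optimal additive error $O(\log n/\epsilon)$, whatever the rank $r$. The previous polynomial-time bound was $O(r\log n/\epsilon)$.

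When each individual's contribution is monotone, as in hypergraphs, a single private ordering approximates the whole dense decomposition with error $O(\log n/\epsilon)$. For hypergraphs we also give an almost-linear-time $(\epsilon,\delta)$-private algorithm with error $O(\log n\log(1/\delta)/\epsilon)$.

## 1 Introduction

Let $V$ be a public set of $n$ elements. A function $f:2^V\to\mathbb R$ is *supermodular* if $f(S\cup T)+f(S\cap T)\ge f(S)+f(T)$ for all $S,T$. The *densest supermodular subset* problem [7] asks for a nonempty set $S$ of maximum density $d(S)=f(S)/|S|$. If $f(S)$ counts the edges or hyperedges inside $S$, this is the densest subgraph or subhypergraph problem. It is solved by maximizing the supermodular function $f(S)-\lambda|S|$ for suitable prices $\lambda$. Minimum $s$–$t$ cuts and MAP inference in attractive graphical models are also supermodular maximization problems.

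Farhadi, Hajiaghayi and Shi [14] and Nguyen and Vullikanti [22] began the study of densest subgraph when each edge is private. Fan and Zou [13] recently showed that the optimal additive error for graphs is $\Theta(\log n/\epsilon)$. In many applications, however, a person's record is not an edge. In correlation mining it is a basket of items, and in bioinformatics it may be a set of hundreds of genes. For records of size $r$, the error bound of [13] grows linearly with $r$, while that of the exponential mechanism does not grow at all. This leads to our question.

> *Is supermodularity alone enough to get the accuracy of the exponential mechanism in polynomial time?*

**Definition (Differential privacy [12]).** Two datasets are *neighboring* if one is obtained from the other by adding a record. An algorithm $\mathsf{Alg}$ is $(\epsilon,\delta)$-DP if, for all neighboring $D,D'$ and all events $U$,
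$$\Pr[\mathsf{Alg}(D)\in U]\le e^\epsilon\Pr[\mathsf{Alg}(D')\in U]+\delta .$$
It is $\epsilon$-DP if $\delta=0$.

A *score* assigns a function $q=q_D:2^V\to\mathbb R$ to each dataset. It is supermodular if every $q_D$ is. It has *sensitivity 1* if $|q_D(S)-q_{D'}(S)|\le1$ for all $S$ and all neighboring $D,D'$.

The standard tools do not answer the question. For supermodular scores, the distributions used by the exponential mechanism [20] include ferromagnetic Ising models with arbitrary local fields. Approximating their partition functions is as hard as approximately counting independent sets in bipartite graphs [16]. Private convex optimization [2], applied to the Lovász extension, gives the error bound $O(n/\epsilon)$, which says little about small sets. Independent vertex noise must have magnitude $\Omega(r/\epsilon)$ to give $\epsilon$-DP (Appendix A).

### 1.1 Our Results and Contributions

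Throughout, $\epsilon\in(0,1]$ and $\sigma\in(0,1)$. A score is accessed through a value oracle, and $B$ is its largest absolute value on the input. For a hypergraph, $B$ is the number of hyperedges. We call an algorithm *efficient* if its expected running time is polynomial in $n$, $B$, $1/\epsilon$ and $\log(1/\sigma)$.

**Theorem 1.1 (DP submodular minimization).** *Let $q$ be a supermodular score of sensitivity 1, and let $1\le k\le n$. There is an efficient $\epsilon$-DP algorithm, which does not depend on $\sigma$, whose output $S$ satisfies the following with probability at least $1-\sigma$:*
$$q(S)\ge q(T)-\frac8\epsilon\Big(|T|\ln\frac nk+k+\ln\frac{2(n+1)}\sigma\Big)\qquad\text{for all }T\subseteq V.$$
*In particular, its expected error against the best set of size at most $k$ is $O(k\log(en/k)/\epsilon)$.*

Up to constant factors, this is the guarantee of the exponential mechanism with a prior that favors small sets. The score need not be monotone or a sum over individuals. The size of the output is not constrained.

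**Theorem 1.2 (DP densest supermodular subset).** *Let $f$ be a supermodular score of sensitivity 1 with $f(\emptyset)=0$, and let $OPT$ be its maximum density. There is an efficient $\epsilon$-DP algorithm that outputs a nonempty set $S$ and an estimate $d^*$ such that, with probability at least $1-\sigma$,*
$$d(S)\ge OPT-\frac{40}\epsilon\ln\frac{8n}\sigma\qquad\text{and}\qquad|d^*-d(S)|\le\frac{10}\epsilon\ln\frac{8n}\sigma .$$

This covers hypergraphs of unbounded rank in which each hyperedge is a record. It is optimal up to a constant factor: for fixed $\epsilon$, error $\Omega(\log n/\epsilon)$ is necessary already for graphs, at success probability $2/3$ [13, Theorem 1.1].

One often wants dense sets of every size. Call a supermodular score $f$ *incremental* if each $f_D$ is nondecreasing with $f_D(\emptyset)=0$, and adding a record increases $f_D$ by a nondecreasing set function with values in $[0,1]$. Hypergraphs give incremental scores. For an ordering of $V$, let $P_j$ be the set of its first $j$ elements.

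**Theorem 1.3 (DP dense decomposition).** *Let $f$ be incremental and let $\beta=\frac{20}\epsilon\ln\frac{8n}\sigma$. There is an efficient $\epsilon$-DP algorithm that outputs an ordering of $V$ and estimates $d_1^*,\dots,d_n^*$. With probability at least $1-\sigma$, all of the following hold.*

1. *For every $\lambda\in\mathbb R$ and $T\subseteq V$, $\ \max_{0\le j\le n}\big(f(P_j)-\lambda j\big)\ge f(T)-(\lambda+\beta)|T|$.*
2. *For every $j\ge1$, $\ |d_j^*-d(P_j)|\le\beta/4$.*
3. *For every $1\le k\le n$, an index $j\ge k$ that maximizes $d_j^*$ satisfies $d(P_j)\ge\frac12\max_{|T|\ge k}d(T)-\beta$.*

These algorithms use log-concave sampling, so their running times are large polynomials. For hypergraphs we can be much faster, at the cost of $\delta>0$ and a factor $\log(1/\delta)$ in the error.

**Theorem 1.4 (Almost-linear time).** *Let $0<\delta\le1/e$. For hypergraphs of any rank in which each hyperedge is a record, there is an $(\epsilon,\delta)$-DP algorithm that runs in time $N^{1+o(1)}$, where $N=n+\sum_e|e|$. It outputs a nonempty set $S$ and an estimate $d^*$. With probability at least $1-\sigma$, both $OPT-d(S)$ and $|d^*-d(S)|$ are $O(\frac1\epsilon\log\frac{2n}\sigma\log\frac1\delta)$.*

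Finally, Theorem 1.1 is tight, and in Theorem 1.2 it is not enough for the *density* to have sensitivity 1.

**Theorem 1.5 (Lower bounds).**

1. *If $k\le n/9$, there is a modular score of sensitivity 1 for which every $\epsilon$-DP algorithm has expected error $\Omega(k\log(n/k)/\epsilon)$ on some input whose maximizer has size $k$.*
2. *Let the records be the edges of a graph, and let $f(S)$ count the triangles inside $S$. Then $f$ is supermodular and $d(S)$ has sensitivity 1. For fixed $\epsilon$ and $\alpha\ge1$, any $\epsilon$-DP algorithm with $\mathbb E\,d(S)\ge OPT/\alpha-\beta$ on all graphs has $\beta=\Omega(n)$.*

### 1.2 Technical Highlight

**Background on the Lovász extension.** A supermodular function $g$ has a concave extension $\hat g$ to nonnegative vectors. The value $\hat g(x)$ is the integral of $g$ over the level sets of $x$. The density proportional to $e^{\hat g(x)}$ on a cube can be sampled efficiently, and the sample is private when $g$ is a small multiple of the score.

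**Warmup idea: penalizing large sets.** To favor small sets, multiply this density by $p^{\|x\|_1}$ with $p\approx1/n$. The usual analysis gains nothing from this. Even for a linear score, each coordinate typically loses about $1/\epsilon$ in the penalized objective, so the sample is still about $n/\epsilon$ from optimal. We therefore do not analyze its objective value. We keep only the *order* of its coordinates and show that some prefix is good.

**Comparing two cubes.** We sample from $[0,2]^V$ and compare its mass with that of $[0,1]^V$ in two ways.

First, the large cube is tiled by the $2^n$ translates $[0,1]^V+\mathbf 1_T$. Translation by $\mathbf 1_T$ multiplies the density by at least $p^{|T|}e^{g(T)}$. So the ratio of the masses is at least $\sum_Tp^{|T|}e^{g(T)}$, which is the partition function of the exponential mechanism.

Second, both cubes split into $n!$ simplices, one for each ordering. We show that on each simplex the ratio is at most $(1+p)^ne^{\max_jg(P_j)}$. Hence orderings without a good prefix carry little of the mass.

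**Handling all densities at once.** For incremental scores, the vector of local densities has $\ell_1$-sensitivity 1. Sorting by noisy local densities is not enough, because the noise can split a group of vertices that is dense only when taken whole. We use the noisy values to form bands, and then order each band by the method above. One record's influence on the bands sums to at most 1, so there is no loss from composition.

**Making it almost linear time.** Here we add independent noise to the vertices and compute a minimum cut. Removing a hyperedge $e$ tightens up to $2^{|e|}-1$ constraints on the noise, each by one unit. For logistic noise, we prove that this lowers the probability of satisfying them from $u$ to no less than $u^a$, where $a$ is close to 1 and independent of $|e|$. The change is small unless $u\le\delta$.

All proofs are in the appendices.

### 1.3 Additional Related Work

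**Differentially private densest subgraph.** Farhadi, Hajiaghayi and Shi [14] made Charikar's peeling algorithm [6] $\epsilon$-DP, in linear time, with ratio 2 and additive error $O(\log^{2.5}n/\epsilon)$. Later work improved the ratio [10] and the additive error [9]. Dinitz, Kale, Lattanzi and Vassilvitskii [11] removed the multiplicative loss under $(\epsilon,\delta)$-DP.

**Closely related work.** Fan and Zou [13] obtain $\epsilon$-DP with error $O(r\log(n/\sigma)/\epsilon)$ for rank $r$ by adding Laplace noise of scale $\Theta(r/\epsilon)$ to the vertices. Their analysis uses the shifting method developed for cut problems [8, 5]. Our fast algorithm is their mechanism with different noise, and our contribution there is a privacy analysis that does not depend on $r$. We do not improve their error for bounded rank, where it is already optimal.

**Private optimization.** Gupta et al. [17] initiated private combinatorial optimization and treated submodular *maximization*. The factor $\log(1/\delta)$ in Theorem 1.4 is in the spirit of their set cover analysis. Cardoso and Cummings [4] used the Lovász extension for private online submodular minimization. The general oracle-based method of Neel, Roth and Wu [21] has error of order $n^2/\epsilon$ under $\epsilon$-DP.

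**Borrowed tools.** Comparing a convex body with a shrunken copy is a standard way to analyze the continuous exponential mechanism [2]. Our argument refines it by using all translates, and by treating each ordering separately. Dense decompositions are due to Fujishige [15]; see also [27]. The monotonicity argument in Lemma C.1 is that of Topkis [28]. The factor 2 in Theorem 1.3 matches the non-private algorithm of Khuller and Saha [18]. Logistic perturbations of supermodular functions were used for inference in [26].

## 2 Preliminaries

### 2.1 Supermodular Functions

For $z\in\mathbb R^V$, write $z(S)=\sum_{v\in S}z_v$. For a real function $u$, write $\operatorname{osc}(u)=\max u-\min u$. The *Lovász extension* of $g$ is
$$\hat g(x)=\int_0^\infty\big(g(\{v:x_v>t\})-g(\emptyset)\big)\,dt,\qquad x\in\mathbb R_{\ge0}^V .$$

**Fact 1 ([19]).** *If $g$ is supermodular, then $\hat g$ is concave and positively homogeneous. Hence $\hat g(x+y)\ge\hat g(x)+\hat g(y)$.*

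The maximizers of a supermodular function are closed under union, so there is a largest one. It can be found in polynomial time, as can the maximum density and the local densities defined in Section 4 [15, 7].

### 2.2 Mathematical Tools

We use three standard facts [12, 20]:

- Privacy parameters add under adaptive composition.
- Adding independent Laplace noise $\mathrm{Lap}(1/\eta)$ to a vector of $\ell_1$-sensitivity 1 is $\eta$-DP, and $\Pr[|\mathrm{Lap}(1/\eta)|\ge L/\eta]=e^{-L}$.
- Choosing a candidate $S$ with probability proportional to $e^{\eta q(S)}$ is $2\eta$-DP if $q$ has sensitivity 1.

For $p\in(0,1]$, let $\mu_p$ be the product distribution $\mu_p(T)=p^{|T|}/(1+p)^n$ on subsets of $V$. It satisfies
$$\ln(1/\mu_p(T))\le|T|\ln(1/p)+pn.\tag{1}$$

Arithmetic operations and one-dimensional noise samples have unit cost. The running time is not part of an algorithm's output.

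### 2.3 Building Block: Log-Concave Sampling

**Theorem 2.1 (Bassily, Smith and Thakurta [2], building on [1]).** *Let $\varphi$ be a concave $K$-Lipschitz function on $[0,2]^n$, given by a value oracle, and let $\gamma\in(0,1)$. In time $\mathrm{poly}(n,K,1/\gamma)$ one can sample from a distribution that gives every event a probability within a factor $e^{\pm\gamma}$ of its probability under the density proportional to $e^{\varphi}$.*

We apply this to $\varphi(x)=\hat g(x)+(\ln p)\sum_vx_v$. The partial derivatives of $\hat g$ are marginal values of $g$. By supermodularity, the marginal values of $v$ lie between those at $\emptyset$ and at $V\setminus\{v\}$. So $O(n)$ oracle calls give a valid Lipschitz constant $K\le\sqrt n\,(2\max|g|+\ln(1/p))$.

## 3 A Polynomial-Time Scheme

### 3.1 Detailed Construction

**Algorithm 1: $\mathsf{Order}(g,p,\gamma)$**, for supermodular $g$.

1. Using Theorem 2.1 with accuracy $\gamma$, sample $x\in[0,2]^V$ from the density proportional to $w(x)=p^{\|x\|_1}e^{\hat g(x)}$.
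2. Return the elements in decreasing order of $x_v$.

**Algorithm 2: Private supermodular maximization.** Let $\eta=\epsilon/8$.

1. Run $\mathsf{Order}(\eta q,\,k/n,\,\eta)$.
2. Return a prefix $P_j$, $0\le j\le n$, chosen with probability proportional to $e^{\eta q(P_j)}$.

**Algorithm 3: Private densest subset.** Let $\eta=\epsilon/10$ and $L=\ln(8n/\sigma)$.

1. Set $\lambda=OPT+\mathrm{Lap}(1/\eta)-2L/\eta$ and $q(S)=f(S)-\lambda|S|$.
2. Run $\mathsf{Order}(\eta q,\,1/n,\,\eta)$.
3. Choose $S=P_j$, $1\le j\le n$, with probability proportional to $e^{\eta d(P_j)}$.
4. Return $S$ and $d^*=d(S)+\mathrm{Lap}(1/\eta)$.

Both algorithms are efficient by Section 2.3. In Algorithm 3 the magnitude of $q$ depends on a Laplace variable, which is why we measure expected time.

### 3.2 Differential Privacy and Utility Guarantees

Theorems 1.1 and 1.2 follow from two properties of Algorithm 1.

**Lemma 3.1 (Privacy of the ordering).** *Let $g,g'$ be supermodular with $\operatorname{osc}(g-g')\le\omega$. The probabilities of any ordering under $\mathsf{Order}(g,p,\gamma)$ and $\mathsf{Order}(g',p,\gamma)$ are within a factor $e^{2\omega+2\gamma}$.*

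**Theorem 3.2 (Utility of the ordering).** *For supermodular $g$, the output of $\mathsf{Order}(g,p,\gamma)$ satisfies*
$$\mathbb E\Big[e^{-\max_{0\le j\le n}g(P_j)}\Big]\le\frac{e^\gamma}{\mathbb E_{T\sim\mu_p}\big[e^{g(T)}\big]}.\tag{2}$$
*Consequently, for every $T\subseteq V$ and $\theta\in\mathbb R$,*
$$\Pr\Big[\max_jg(P_j)\le\theta\Big]\le\frac{e^{\gamma+\theta-g(T)}}{\mu_p(T)}.\tag{3}$$

For comparison, the exponential mechanism draws $S$ with probability proportional to $\mu_p(S)e^{g(S)}$. Its output has $\mathbb E[e^{-g(S)}]=1/\mathbb E_{T\sim\mu_p}[e^{g(T)}]$. Thus, in this exponential moment and up to the sampler's accuracy, the best prefix is at least as good as a true sample.

## 4 Releasing the Dense Decomposition

Let $f$ be incremental. Let $S_\lambda$ be the largest maximizer of $f(S)-\lambda|S|$, and let $h(\lambda)$ be the maximum value. The sets $S_\lambda$ form a chain, called the *dense decomposition*. The *local density* of $v$ is $\rho_v=\sup\{\lambda:v\in S_\lambda\}$. The following algorithm achieves Theorem 1.3.

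**Algorithm 4: Private dense decomposition.** Let $\eta=\epsilon/5$, $\gamma=\eta/(2n)$, $L=\ln(8n/\sigma)$ and $R=L/\eta$. For $i\in\mathbb Z$, let $\lambda_i=2iR$.

1. Set $\tilde\rho_v=\rho_v+\mathrm{Lap}(1/\eta)$ for each $v$. Let $V_i=\{v:\lambda_i-R\le\tilde\rho_v<\lambda_i+R\}$ and $U_i=\bigcup_{j>i}V_j$.
2. For each nonempty band $V_i$, run $\mathsf{Order}(\eta q_i,\,1/n,\,\gamma)$ on the ground set $V_i$, where $q_i(A)=f(U_i\cup A)-\lambda_{i-1}|A|$. Concatenate the orderings by decreasing $i$.
3. Add $\mathrm{Lap}(1/\eta)$ to each increment $f(P_j)-f(P_{j-1})$. Let $d_j^*$ be the average of the first $j$ noisy increments.

## 5 An Almost-Linear-Time Algorithm

The input is now a multiset of $m$ nonempty hyperedges, and $f(S)$ counts those contained in $S$. For $a>1$, let $\mathsf{Logistic}(a)$ be the distribution on the integers with
$$\Pr[Z\ge z]=\frac1{1+a^z}\qquad(z\in\mathbb Z).$$

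**Algorithm 5: Private densest subhypergraph.** Let $a=1+\frac{\epsilon}{3\ln(1/\delta)}$ and $R=\lceil\ln(8n/\sigma)/\ln a\rceil$. Draw $Y$, $Y'$ and $(Z_v)_{v\in V}$ independently from $\mathsf{Logistic}(a)$.

1. Set $\lambda=\lceil OPT\rceil+Y-2R-1$.
2. Let $S$ be the largest maximizer of $f(S)-\lambda|S|+Z(S)$. If it is empty, set $S=V$.
3. Return $S$ and $d^*=(f(S)+Y')/|S|$.

The privacy of Step 2 follows from a statement about arbitrary objectives.

**Theorem 5.1 (Vertex noise hides a hyperedge of any size).** *Let $q:2^V\to\mathbb Z$, let $\emptyset\ne e\subseteq V$, and let $q'(S)=q(S)+\mathbf 1[e\subseteq S]$. Let the $Z_v$ be independent $\mathsf{Logistic}(a)$ variables. Let $Q$ and $Q'$ be the distributions of the maximizers of $q(S)+Z(S)$ and $q'(S)+Z(S)$, with ties broken by a fixed total order on sets. For every family $\mathcal U$ of sets and every $\delta\in(0,1)$,*
$$Q(\mathcal U)\le a\,Q'(\mathcal U)\qquad\text{and}\qquad Q'(\mathcal U)\le\delta^{-(a-1)}Q(\mathcal U)+\delta .$$

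We do not know whether almost-linear time can be combined with $\epsilon$-DP and error $O(\log n/\epsilon)$ for unbounded rank.

## References

1. D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. STOC 1991.
2. R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014. Full version arXiv:1405.7085.
3. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS 2023.
4. A. R. Cardoso, R. Cummings. Differentially private online submodular optimization. arXiv:1807.02290.
5. R. Chandra, M. Dinitz, C. Fan, Z. Zou. Differentially private algorithms for graph cuts: a shifting mechanism approach and more. SODA 2026.
6. M. Charikar. Greedy approximation algorithms for finding dense components in a graph. APPROX 2000.
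7. C. Chekuri, K. Quanrud, M. Torres. Densest subgraph: supermodularity, iterative peeling, and flow. SODA 2022.
8. M. Dalirrooyfard, S. Mitrović, Y. Nevmyvaka. Nearly tight bounds for differentially private multiway cut. NeurIPS 2023.
9. L. Dhulipala, M. Henzinger, G. Z. Li, Q. C. Liu, A. R. Sricharan, L. Zhu. Near-optimal differentially private graph algorithms via the multidimensional AboveThreshold mechanism. ESA 2025.
10. L. Dhulipala, Q. C. Liu, S. Raskhodnikova, J. Shi, J. Shun, S. Yu. Differential privacy from locally adjustable graph algorithms. FOCS 2022.
11. M. Dinitz, S. Kale, S. Lattanzi, S. Vassilvitskii. Almost tight bounds for differentially private densest subgraph. SODA 2025.
12. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
13. C. Fan, Z. Zou. The hardness of private release via witness recovery. arXiv:2612.44335.
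14. A. Farhadi, M. Hajiaghayi, E. Shi. Differentially private densest subgraph. AISTATS 2022. arXiv:2106.00508.
15. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. Math. Oper. Res., 1980.
16. L. A. Goldberg, M. Jerrum. The complexity of ferromagnetic Ising with local fields. Combin. Probab. Comput., 2007.
17. A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.
18. S. Khuller, B. Saha. On finding dense subgraphs. ICALP 2009.
19. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
20. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
21. S. Neel, A. Roth, Z. S. Wu. How to use heuristics for differential privacy. FOCS 2019.
22. D. Nguyen, A. Vullikanti. Differentially private densest subgraph detection. ICML 2021.
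23. J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. Management Sci., 1976.
24. A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.
25. M. Shaked, J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.
26. T. Shpakova, F. Bach. Parameter learning for log-supermodular distributions. NIPS 2016.
27. N. Tatti, A. Gionis. Density-friendly graph decomposition. WWW 2015.
28. D. M. Topkis. Minimizing a submodular function on a lattice. Oper. Res., 1978.

## Appendix A: A Failed Natural Approach

Under $\epsilon$-DP, no choice of noise distribution removes the factor $r$ from the vertex-noise method.

**Claim A.1.** *Let $r\le n$ and let the $Z_v$ be independent copies of a real random variable $Z$. Suppose that for every $\lambda\in\mathbb R$, releasing the largest maximizer of $f(S)-\lambda|S|+Z(S)$ is $\epsilon$-DP on hypergraphs of rank $r$. Then $\Pr[|Z|\le R]\le(2R+1)(e^\epsilon-1)/r$ for all $R\ge0$.*

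**Proof.** Compare the empty hypergraph with the hypergraph that has a single hyperedge $e$ of size $r$. Consider the event $e\subseteq S$. On the first input its probability is $u^r$, where $u=\Pr[Z\ge\lambda]$. On the second input it occurs whenever $\sum_{v\in e}\max(\lambda-Z_v,0)\le1$.

If $Z$ had a finite essential supremum $M$, then $\lambda=M+1/(2r)$ would make the first probability zero and the second positive. So $u>0$ for every $\lambda$.

Let $s=\Pr[\lambda-1\le Z<\lambda]$. The second probability is at least $u^r+rsu^{r-1}$. Privacy gives $rs\le(e^\epsilon-1)u\le e^\epsilon-1$. Finally, at most $2R+1$ such unit intervals cover $[-R,R]$. $\Box$

## Appendix B: Deferred Proofs for the Polynomial-Time Scheme

### B.1 Differential Privacy

**Proof of Lemma 3.1.** On $[0,2]^V$, the function $u=\hat g-\hat g'$ equals $\int_0^2(g-g')(\{v:x_v>t\})\,dt$ plus a constant. Hence $\operatorname{osc}(u)\le2\omega$ on this cube. The ratio of the two normalized densities at $x$ is $e^{u(x)}$ divided by an average of $e^u$, so it lies in $[e^{-2\omega},e^{2\omega}]$. Each of the two samplers contributes a further factor of at most $e^\gamma$. $\Box$

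If $q$ has sensitivity 1, then $\operatorname{osc}(\eta q_D-\eta q_{D'})\le2\eta$ for neighboring datasets. So $\mathsf{Order}(\eta q,p,\eta)$ is $6\eta$-DP.

Algorithm 2 therefore spends $6\eta+2\eta=\epsilon$. In Algorithm 3, both $OPT$ and $d(S)$ have sensitivity 1, and so does $q$ once $\lambda$ is fixed. Its four steps spend $\eta+6\eta+2\eta+\eta=\epsilon$.

### B.2 Utility

For $n\ge1$, $c=(c_0,\dots,c_n)\in\mathbb R^{n+1}$ and $\ell>0$, define
$$J(c;\ell)=\int_{\substack{t_1,\dots,t_n\ge0\\ t_1+\dots+t_n\le\ell}}\exp\Big(\sum_{j=0}^nc_jt_j\Big)\,dt_1\cdots dt_n,\qquad\text{where }t_0=\ell-\sum_{j=1}^nt_j .$$
This is the convolution of the functions $e^{c_jt}\mathbf 1[t>0]$, evaluated at $\ell$. The next lemma is a case of the classical fact that log-concave convolution preserves the likelihood ratio order [25]. We include a proof.

**Lemma B.1.** *If $c_j\le b_j$ for all $j$, then $\dfrac{J(c;2)}{J(c;1)}\le\dfrac{J(b;2)}{J(b;1)}$.*

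**Proof.** It suffices to change one coordinate at a time. Convolution is commutative, so we may assume that only $c_0$ and $b_0$ differ. Let $\phi$ be the convolution of the other $n$ functions. It is positive on $(0,\infty)$, and it is log-concave because convolution preserves log-concavity [24].

Let $\tau_\ell$ be a random variable on $(0,\ell)$ with density proportional to $e^{b_0t}\phi(\ell-t)$. Then
$$\frac{J(c;\ell)}{J(b;\ell)}=\mathbb E\big[e^{-(b_0-c_0)\tau_\ell}\big].$$
By log-concavity, $\phi(2-t)/\phi(1-t)$ is nondecreasing for $t\in(0,1)$. On $[1,2)$, only $\tau_2$ has positive density. So the likelihood ratio of $\tau_2$ to $\tau_1$ is nondecreasing, and $\tau_2$ stochastically dominates $\tau_1$. Since $b_0\ge c_0$, the expectation at $\ell=2$ is at most the expectation at $\ell=1$. $\Box$

**Proof of Theorem 3.2.** Adding a constant to $g$ does not change the algorithm, and it multiplies both sides of (2) by the same factor. So assume $g(\emptyset)=0$.

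Let $W(\ell)=\int_{[0,\ell]^V}w(x)\,dx$. For an ordering $\pi$, let $W_\pi(\ell)$ be the integral of $w$ over the simplex $\ell\ge x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\ge0$. Then $W(\ell)=\sum_\pi W_\pi(\ell)$, and the algorithm outputs $\pi$ with probability at most $e^\gamma W_\pi(2)/W(2)$.

*Step 1: tiling by cubes.* For $y\in[0,1]^V$, Fact 1 gives $\hat g(y+\mathbf 1_T)\ge\hat g(y)+g(T)$. Hence $w(y+\mathbf 1_T)\ge p^{|T|}e^{g(T)}w(y)$. The cubes $[0,1]^V+\mathbf 1_T$ partition $[0,2]^V$ up to a null set, so
$$W(2)\ge W(1)\sum_{T\subseteq V}p^{|T|}e^{g(T)}=W(1)\,(1+p)^n\,\mathbb E_{T\sim\mu_p}\big[e^{g(T)}\big].\tag{4}$$

*Step 2: one simplex.* Fix $\pi$, with prefixes $P_0,\dots,P_n$, and let $M_\pi=\max_jg(P_j)$. Substitute $t_j=x_{\pi(j)}-x_{\pi(j+1)}$ for $1\le j\le n$, where $x_{\pi(n+1)}=0$. The Jacobian is 1, and
$$\hat g(x)=\sum_{j=1}^nt_j\,g(P_j),\qquad\|x\|_1=\sum_{j=1}^nj\,t_j .$$
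Thus $W_\pi(\ell)=J(c;\ell)$ with $c_j=g(P_j)+j\ln p$. Note that $c_0=0$.

Let $b_j=M_\pi+j\ln p$, so that $c_j\le b_j$. We compute $J(b;\ell)$ by undoing the substitution. Since $\sum_{j=0}^nt_j=\ell$ and $p^{\|x\|_1}$ is symmetric in the coordinates,
$$J(b;\ell)=\frac{e^{M_\pi\ell}}{n!}\Big(\int_0^\ell p^s\,ds\Big)^n .$$
Now $\int_0^2p^s\,ds=(1+p)\int_0^1p^s\,ds$, so Lemma B.1 gives
$$W_\pi(2)\le e^{M_\pi}(1+p)^n\,W_\pi(1).\tag{5}$$

*Step 3: combining the bounds.* By (5) and then (4),
$$\mathbb E\big[e^{-M_\pi}\big]\le e^\gamma\sum_\pi\frac{W_\pi(2)\,e^{-M_\pi}}{W(2)}\le e^\gamma\,\frac{(1+p)^nW(1)}{W(2)}\le\frac{e^\gamma}{\mathbb E_{T\sim\mu_p}[e^{g(T)}]}.$$
This is (2). For (3), apply Markov's inequality to $e^{-M_\pi}$ and keep only the term of $T$ in the denominator. $\Box$

**Proof of Theorem 1.1.** Privacy was shown in Section B.1. Let $p=k/n$. Given the ordering,
$$\mathbb E\big[e^{-\eta q(S)}\mid\pi\big]=\frac{n+1}{\sum_je^{\eta q(P_j)}}\le(n+1)\,e^{-\eta\max_jq(P_j)} .$$
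Let $\Gamma=\max_T\mu_p(T)e^{\eta q(T)}$. By (2) and $e^\eta\le2$, we get $\mathbb E[e^{-\eta q(S)}]\le2(n+1)/\Gamma$. By Markov's inequality, with probability at least $1-\sigma$,
$$\eta q(S)\ge\ln\Gamma-\ln\frac{2(n+1)}\sigma .$$
The stated inequality follows from (1). The bound on the expected error follows by integrating over $\sigma$ and using $\ln(n+1)\le k\ln(en/k)$. $\Box$

**Proof of Theorem 1.2.** Privacy was shown in Section B.1. Each of the two Laplace variables exceeds $L/\eta$ in absolute value with probability at most $\sigma/8$. If the first does not, then
$$OPT-3L/\eta\le\lambda\le OPT-L/\eta .$$
Fix such a $\lambda$ and let $T$ be a densest set, so that $\eta q(T)\ge L|T|$. By (3) with $\theta=0$, and by (1),
$$\Pr\Big[\max_jq(P_j)\le0\Big]\le e^{1+\eta}\big(ne^{-L}\big)^{|T|}\le e^{1.1}\,\frac\sigma8<\frac\sigma2 .$$
A prefix with $q(P_j)>0$ is nonempty and has density greater than $\lambda$. Step 3 loses more than $L/\eta$ against the densest prefix with probability at most $ne^{-L}=\sigma/8$.

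The failure probabilities sum to less than $\sigma$. If no failure occurs, then $d(S)\ge OPT-4L/\eta$ and $|d^*-d(S)|\le L/\eta$. $\Box$

## Appendix C: Deferred Proofs for the Dense Decomposition

**Lemma C.1.** *For an incremental score, $S_\lambda$ shrinks as $\lambda$ grows, and the vector $\rho$ has $\ell_1$-sensitivity at most 1.*

**Proof.** Let $q$ and $q+u$ be supermodular, with $u$ nondecreasing. Let $S$ and $S'$ be their largest maximizers. Then
$$q(S\cup S')-q(S')\ge q(S)-q(S\cap S')\ge0,$$
and $u(S\cup S')\ge u(S')$. So $S\cup S'$ maximizes $q+u$, which forces $S\subseteq S'$.

Taking $u$ to be a positive multiple of cardinality proves the first claim. In particular, $v\in S_\lambda$ if $\lambda<\rho_v$, and $v\notin S_\lambda$ if $\lambda>\rho_v$. Taking $u$ to be the increase in $f$ caused by a new record shows that adding a record decreases no $\rho_v$.

The function $h$ is piecewise linear, with slope $-|S_\lambda|$ away from its breakpoints. It vanishes for large $\lambda$, and $S_0=V$ because $f$ is nondecreasing. Therefore
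$$\sum_v\rho_v=\int_0^\infty|S_\lambda|\,d\lambda=h(0)=f(V).$$
A new record increases this sum by at most 1. $\Box$

**Proof of Theorem 1.3.** Efficiency follows from Section 2.3, since at most $n$ bands are nonempty.

*Privacy.* Step 1 is $\eta$-DP by Lemma C.1. Fix its output, and let $u$ be the increase in $f$ caused by a new record. The change in $q_i$ has oscillation at most $\omega_i=u(U_i\cup V_i)-u(U_i)$. These numbers telescope, so $\sum_i\omega_i\le1$. By Lemma 3.1, Step 2 spends at most $2\eta\sum_i\omega_i+2n\gamma\le3\eta$.

For a fixed ordering, the increments change by the nonnegative amounts $u(P_j)-u(P_{j-1})$, which sum to at most 1. So Step 3 spends $\eta$. The total is $5\eta=\epsilon$.

*Utility.* With probability at least $1-\sigma/4$, all $2n$ Laplace variables are less than $R=\beta/4$ in absolute value. This gives part 2. It also gives $\rho_v>\lambda_i$ for $v\in U_i$, and $\rho_v<\lambda_i$ for $v\notin U_i\cup V_i$. Hence, for every $i\in\mathbb Z$,
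$$S_{\lambda_i}=U_i\cup A_i\qquad\text{for some }A_i\subseteq V_i .$$

Fix an outcome of Step 1 with this property. We claim that, except with probability $\sigma/8$, the ordering of every band $V_i$ has a prefix $A$ with
$$q_i(A)\ge q_i(A_i)-2R|A_i|.\tag{6}$$
If $A_i=\emptyset$, which includes the case of an empty band, take $A=\emptyset$. Otherwise, (3) and (1) bound the probability that no such prefix exists by
$$e^{1+\gamma}\big(ne^{-2L}\big)^{|A_i|}\le e^{-L}=\frac\sigma{8n}.$$
A union bound over the nonempty bands proves the claim.

The set $P=U_i\cup A$ is a prefix of the final ordering, and (6) reads
$$f(P)-\lambda_{i-1}|A|\ge f(S_{\lambda_i})-\lambda_i|A_i| .$$
Subtract $\lambda_{i-1}|U_i|$ on the left and $\lambda_i|U_i|$, which is at least as large, on the right. Writing $H(\lambda)=\max_j(f(P_j)-\lambda j)$, we obtain $H(\lambda_{i-1})\ge h(\lambda_i)$.

Both $H$ and $h$ are nonincreasing. Given $\lambda$, choose $i$ with $\lambda\le\lambda_{i-1}<\lambda+2R$. Then $H(\lambda)\ge h(\lambda_i)\ge h(\lambda+\beta)$, which is part 1.

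For part 3, let $t=|T|\ge k$ and $M=\max_{j\ge k}d(P_j)$. The least concave majorant of $j\mapsto f(P_j)$ takes the value $\inf_\lambda(H(\lambda)+\lambda t)$ at $t$. By part 1, this is at least $f(T)-\beta t$. So there are indices $j_1\le t\le j_2$ and $\theta\in[0,1]$ with $\theta j_1+(1-\theta)j_2=t$ and
$$f(T)-\beta t\le\theta f(P_{j_1})+(1-\theta)f(P_{j_2})\le f(P_t)+(1-\theta)j_2M\le2tM .$$
Thus $M\ge d(T)/2-\beta/2$. Selecting the prefix by its estimate loses at most another $\beta/2$. $\Box$

## Appendix D: Deferred Proofs for the Almost-Linear-Time Algorithm

Let $Z\sim\mathsf{Logistic}(a)$. For every integer $z$,
$$\frac{\Pr[Z=z+1]}{\Pr[Z=z]}=\frac{a(1+a^z)}{1+a^{z+2}}\in[1/a,\,a].\tag{7}$$
For every real $\theta$, Bernoulli's inequality $1+au\le(1+u)^a$ with $u=a^{\lceil\theta\rceil-1}$ gives
$$\Pr[Z\ge\theta]\ge\Pr[Z\ge\theta-1]^a.\tag{8}$$
Inequality (8) extends to a whole system of constraints with the same exponent.

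**Lemma D.1.** *Let $Z_1,\dots,Z_r$ be independent $\mathsf{Logistic}(a)$ variables, and let $c(A)\in\mathbb R$ for each nonempty $A\subseteq[r]$. Then*
$$\Pr[Z(A)\ge c(A)\text{ for all }A]\ \ge\ \Pr[Z(A)\ge c(A)-1\text{ for all }A]^a .$$

**Proof.** Group the constraints by their largest index, and set
$$\theta_j(z_1,\dots,z_{j-1})=\max_{A:\,\max A=j}\big(c(A)-z(A\setminus\{j\})\big).$$
Each $\theta_j$ is nonincreasing in its arguments. The first event says that $Z_j\ge\theta_j$ for all $j$. The second says that $Z_j\ge\theta_j-1$ for all $j$.

Let $F_j(z_1,\dots,z_j)$ be the probability that $Z_i\ge\theta_i$ for all $i>j$, given that the first $j$ variables equal $z_1,\dots,z_j$. Define $F'_j$ in the same way with $\theta_i-1$. Then $F'_j$ is nondecreasing in each argument.

We prove $F_j\ge(F'_j)^a$ by downward induction. For $j=r$, both sides equal 1. For the step, fix $z_1,\dots,z_{j-1}$, and write $\theta=\theta_j$ and $\psi(z)=F'_j(z_1,\dots,z_{j-1},z)$. Then
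$$\begin{aligned}
F_{j-1}&\ge\Pr[Z_j\ge\theta]\cdot\mathbb E[\psi(Z_j)^a\mid Z_j\ge\theta]\\
&\ge\Pr[Z_j\ge\theta-1]^a\cdot\mathbb E[\psi(Z_j)^a\mid Z_j\ge\theta-1]\\
&\ge\big(\Pr[Z_j\ge\theta-1]\cdot\mathbb E[\psi(Z_j)\mid Z_j\ge\theta-1]\big)^a=(F'_{j-1})^a .
\end{aligned}$$
The first line uses the induction hypothesis. The second uses (8) and the monotonicity of $\psi$. The third is Jensen's inequality. The case $j=0$ is the lemma. $\Box$

**Proof of Theorem 5.1.** Encode the tie-breaking order by adding to $q$ and $q'$ the same set function, with distinct values in $[0,1)$. No ties then occur for integer noise.

*First inequality.* Suppose $S$ is the maximizer for $(q,Z)$. If $e\subseteq S$, it is also the maximizer for $(q',Z)$. Otherwise, fix $v\in e\setminus S$. Passing to $q'$ and lowering $Z_v$ by one leaves the value of $S$ unchanged and increases the value of no set. By (7), $Q(S)\le a\,Q'(S)$ in both cases.

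*Second inequality.* Condition on the noise outside $e$. If a set that does not contain $e$ is the maximizer for $(q',Z)$, then it is also the maximizer for $(q,Z)$. So each such set is at least as likely under $q$ as under $q'$.

Let $S^\circ$ be the best set among those containing $e$. It is the same for $q$ and $q'$, and it does not depend on the noise inside $e$. It is the only possible output that contains $e$. For nonempty $A\subseteq e$, let
$$c(A)=\max_{S:\,e\setminus S=A}\big(q(S)+Z(S\setminus e)\big)-\big(q(S^\circ)+Z(S^\circ\setminus e)\big).$$
Under $q$, the output is $S^\circ$ exactly when $Z(A)\ge c(A)$ for all $A$. Under $q'$, it is $S^\circ$ exactly when $Z(A)\ge c(A)-1$ for all $A$.

Call these two conditional probabilities $F$ and $F'$. Lemma D.1 gives $F\ge(F')^a$. So either $F'\le\delta$ or $F\ge\delta^{a-1}F'$. In both cases $F'\le\delta^{-(a-1)}F+\delta$.

Now sum over the sets in $\mathcal U$. The term $\delta$ appears at most once, for $S^\circ$. Averaging over the noise outside $e$ finishes the proof. $\Box$

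**Proof of Theorem 1.4.**

*Privacy.* We have $\ln a\le\epsilon/3$ and $\delta^{-(a-1)}=e^{\epsilon/3}$. The integers $\lceil OPT\rceil$ and $f(S)$ have sensitivity 1, so Steps 1 and 3 are each $(\epsilon/3)$-DP by (7). Taking the largest maximizer is the same as breaking ties by a fixed order that prefers larger sets. So Step 2 is $(\epsilon/3,\delta)$-DP by Theorem 5.1.

*Utility.* Each noise variable exceeds $R$ in absolute value with probability at most $2a^{-R}\le\sigma/(4n)$. There are $n+2\le3n$ of them, so with probability at least $1-\sigma$ none does. In that case
$$OPT-3R-1\le\lambda<OPT-R .$$
A densest set then has a positive objective value in Step 2. So the maximizer $S$ is nonempty and has a positive value too. This gives $d(S)>\lambda-R\ge OPT-4R-1$. Also $|d^*-d(S)|\le R$, and $R=O(\frac1\epsilon\log\frac{2n}\sigma\log\frac1\delta)$.

*Running time.* Maximizing $f(S)$ minus integer vertex prices is a maximum closure problem. It reduces to one maximum flow in a network with $O(N)$ arcs [23], and the largest maximizer can be read from the residual network. Clipping the prices to $[-1,m+1]$ does not change the maximizers, so the capacities are polynomially bounded integers. Each flow takes time $N^{1+o(1)}$ [3].

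Finally, $\lceil OPT\rceil$ is the least integer $\lambda\in[0,m]$ with $\max_S(f(S)-\lambda|S|)=0$. Binary search finds it with $O(\log(m+2))$ flows. $\Box$

## Appendix E: Lower Bounds

**Proof of Theorem 1.5, part 1.** This is a standard group privacy argument. Let $b=\lfloor n/k\rfloor\ge9$ and $M=\lfloor\ln(b-1)/(2\epsilon)\rfloor$. Then $M\ge1$, and so $M\ge\ln(b-1)/(4\epsilon)$.

Each record is an element of $V$. If $c_v$ records equal $v$, set $q(S)=\sum_{v\in S}(c_v-M/2)$. Fix $k$ disjoint blocks of size $b$. Form $T$ by choosing one uniformly random element from each block, and let $c=M\mathbf 1_T$. The maximizer is $T$, and the error of $S$ is $\frac M2|S\triangle T|$.

Fix one block and the choices in all other blocks. Write $\Pr_t$ for probability when $t$ is chosen in this block. Changing the choice takes $2M$ insertions and deletions, so
$$\Pr\nolimits_t[t'\in S]\ge e^{-2\epsilon M}\Pr\nolimits_{t'}[t'\in S]\ge\frac{\Pr_{t'}[t'\in S]}{b-1}.$$
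The expected number of mistakes in the block is therefore
$$\frac1b\sum_t\Big(1-\Pr\nolimits_t[t\in S]+\sum_{t'\ne t}\Pr\nolimits_t[t'\in S]\Big)\ge1 .$$
Summing over the blocks, some input has expected error at least $kM/2\ge k\ln(b-1)/(8\epsilon)$. $\Box$

**Proof of Theorem 1.5, part 2.** The function $f$ counts the hyperedges of the triangle hypergraph, so it is supermodular. An edge lies in fewer than $|S|$ triangles inside $S$, so $d(S)$ has sensitivity 1.

Let $s=\lfloor(n-1)/2\rfloor$ and $p=e^{-2\epsilon}/(12\alpha)$. Take the complete bipartite graph $K_{s,s}$ and a further vertex $o$, plus an isolated vertex if $n$ is even. Join $o$ to a random set $A$ that contains each vertex of $K_{s,s}$ independently with probability $p$.

For large $n$, with probability at least $1/2$, the set $A$ has at least $ps/2\ge1$ vertices on each side. In that case $A\cup\{o\}$ has density at least $ps/6$. Hence $\mathbb E[OPT]\ge ps/12$.

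Every triangle consists of $o$ and two vertices $u,v\in A$ on opposite sides. Forcing $u$ and $v$ into $A$ changes at most two edges. So for every set $S$,
$$\Pr[u,v\in A\text{ and the output is }S]\le p^2e^{2\epsilon}\Pr[\text{the output is }S].$$
A set $S$ contains at most $s|S|/2$ pairs on opposite sides. Therefore
$$\mathbb E\,d(S)\le p^2e^{2\epsilon}\cdot\frac s2=\frac{ps}{24\alpha}.$$
Averaging the assumed guarantee over the random graph gives $\beta\ge\frac{ps}{12\alpha}-\frac{ps}{24\alpha}=\Omega(n)$. $\Box$
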